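\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\deal}{deal}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\lag}{lag}

\title{Rank-Optimal Distributed Covering\\ with One Shared Random Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the rank $f$ of a hypergraph affects the time needed to approximate its minimum weight vertex cover within a factor of $f$ or $f+\eps$. Let $\Delta$ be the maximum degree. The algorithm of Ben-Basat, Even, Kawarabayashi and Schwartzman is time-optimal for constant $f$ and $\eps$, but its round bound grows at least linearly with $f$. We show that randomization removes this growth and can even reverse it. Our algorithms work in the \textsc{congest} model, with polynomial weights and known parameters. They always output a cover within the stated time, and they attain their ratios in expectation.

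With private coins, we obtain an $f$-approximation in $O(\log\Delta)$ rounds for every rank. More generally, for $\eps\in[0,1]$ we obtain an $(f+\eps)$-approximation in $O(\log\Delta/\log(2+\Lambda))$ rounds, where $\Lambda=\log\Delta/\log(2/\eps)$, and $\Lambda=0$ if $\eps=0$.

If the nodes also share a single random bit, then
\[
\Theta\Bigl(1+\frac{\log\Delta}{\log(f+\Lambda)}\Bigr)
\]
rounds are sufficient and necessary, for all $f,\Delta\ge2$ and $\eps\in[0,1]$. In this model an $f$-approximation therefore takes $\Theta(1+\log_f\Delta)$ rounds. The lower bound allows unbounded messages and unlimited shared randomness. When $\eps\ge2^{-(\log\Delta)^{0.99}}$, private coins match it for every rank.
\end{abstract}

\section{Introduction}
A vertex cover of a hypergraph $G=(V,E)$ is a set of vertices that meets every edge. The Minimum Weight Hypergraph Vertex Cover problem (\textsc{mwhvc}) asks for a lightest cover under given vertex weights. If every edge has at most $f$ vertices, we say that $G$ has rank $f$, and the problem is weighted Set Cover with element frequencies at most $f$. The sequential primal-dual method approximates it within a factor of $f$.

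We use the distributed setting of Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS19}. Every vertex and every edge is a node of a synchronous network, and each edge is linked to the vertices it contains. A message has $O(\log n)$ bits in the \textsc{congest} model, where $n=|V|$, and any length in the \textsc{local} model. The maximum degree of a vertex is denoted by $\Delta$.

For every $\alpha\ge2$, the algorithm of~\cite{BEKS19} finds an $(f+\eps)$-approximation in
\begin{equation}\label{eq:beks}
O\bigl(\log_\alpha\Delta+f\cdot\alpha\cdot\log(f/\eps)\bigr)
\end{equation}
rounds. The factor $f$ appears because the $f$ vertices of an edge may hold it up one after another. A larger rank thus means more parties to coordinate, but it also means a more generous target ratio. We ask which effect wins: \emph{as $f$ grows, does reaching the ratio $f$ become slower or faster?}

\subsection{Related work}
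Table~\ref{tbl} lists the bounds closest to ours.

\paragraph{Vertex Cover.}
For graphs and constant $\eps$, a $(2+\eps)$-approximation takes $\Theta(\log\Delta/\log\log\Delta)$ rounds~\cite{KMW16,BCS17}. In terms of $n$, Davies-Peck~\cite{Dav26} gave a randomized \textsc{local} algorithm with $O(\log n/\log^2\log n)$ rounds. The ratio $2$ can be attained in $O(\log n)$ rounds~\cite{KY11,BEKS19}, and in constant time on unweighted graphs that exclude a fixed minor~\cite{ASW26}. Maximal matching requires $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds~\cite{KS25,BdO26}. That bound is proved on regular graphs, where the whole vertex set is a $2$-approximate cover, so it does not apply to covering.

\paragraph{Hypergraph Vertex Cover.}
Like~\eqref{eq:beks}, the earlier round bounds of~\cite{KVY94,KMW06,AS10,EGM18} for the ratios $f$ and $f+\eps$ grow at least linearly with $f$. This growth can be avoided in the \textsc{local} model by decomposing the network, at the price of a dependence on its size. In this way Koufogiannakis and Young~\cite{KY11} obtain the ratio $f$ in $O(\log^2|E|)$ rounds, and even the ratio $1+\eps$ is possible in polylogarithmic time for constant $\eps$~\cite{CL23}. Dhulipala et al.~\cite{DDLM24} use random sampling to obtain parallel Set Cover algorithms with guarantees in expectation.

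\subsection{Our contributions}
Let $\Lambda\triangleq\log\Delta/\log(2/\eps)$ for $\eps\in(0,1]$, and let $\Lambda\triangleq0$ for $\eps=0$. Our algorithms are randomized \textsc{congest} algorithms. Feasibility and running time hold in every execution, while the ratio holds in expectation and is measured against the integral optimum. (The algorithm of~\cite{BEKS19} is deterministic, and its ratio holds against the fractional optimum.) All hidden constants are absolute.

Our first result removes the rank from~\eqref{eq:beks}. With private coins, an $(f+\eps)$-approximation takes
\[
O\bigl(\log_\alpha\Delta+\alpha^3\log(2/\eps)\bigr)
\]
rounds (Theorem~\ref{thm:lag}). One more step gives an $f$-approximation in $O(\log\Delta)$ rounds for every $f$ (Theorem~\ref{thm:exact}), compared with $O(f\log n)$ in~\cite{BEKS19}.

Our second result shows that a large rank helps. If the nodes share one fair random bit, an $f$-approximation takes $O(1+\log\Delta/\log f)$ rounds, and an $(f+\eps)$-approximation takes $O(1+\log\Delta/\log(f+\Lambda))$ rounds (Theorem~\ref{thm:upper}). The bit only selects one of two covers, both computed with private coins.

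Our third result is a matching lower bound for all $f,\Delta\ge2$ and $\eps\in[0,1]$. It holds in the \textsc{local} model with unlimited shared randomness (Theorem~\ref{thm:lower}). Private coins already match it for every rank when $\eps\ge2^{-(\log\Delta)^{0.99}}$ (Corollary~\ref{cor:tight}). We do not know whether the shared bit can be removed for all $\eps$. For $\eps=0$, our private-coin bounds differ by a factor of $O(\log f)$ when $f<\ln^8\Delta$, and they match otherwise.

\begin{table}[t]
\centering
\begin{tabular}{|llll|}
\hline
ratio & rounds & randomness & reference\\
\hline
$f$ & $O(f^2\Delta^2+f\Delta\log^*W)$ & none & \cite{AS10}\\
$f$ & $O(\log^2|E|)$ in \textsc{local} & private & \cite{KY11}\\
$f$ & $O(f\log n)$ & none & \cite{BEKS19}\\
$f$ & $O(\log\Delta)$ & private & \textbf{this work}\\
$f$ & $\Theta(1+\log\Delta/\log f)$ & private and one shared bit & \textbf{this work}\\
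\hline
$f+\eps$ & $O(f\log(f/\eps)\log n)$ & none & \cite{KVY94}\\
$f+\eps$ & $O(\log_\alpha\Delta+f\alpha\log(f/\eps))$ & none & \cite{BEKS19}\\
$f+\eps$ & $O(\log_\alpha\Delta+\alpha^3\log(2/\eps))$ & private & \textbf{this work}\\
$f+\eps$ & $\Theta(1+\log\Delta/\log(f+\Lambda))$ & private and one shared bit & \textbf{this work}\\
\hline
\end{tabular}
\caption{Round bounds for \textsc{mwhvc}. Here $W$ is the largest weight and $\alpha\ge2$ is a free parameter. The ratios of this work hold in expectation.}
\label{tbl}
\end{table}

\subsection{Tools and techniques}
\paragraph{Paying in expectation.}
As in~\cite{BEKS19}, each uncovered edge offers a \emph{deal} to its vertices, and the deal is multiplied by $\alpha$ when this is safe. Related up-and-down dynamics appear in~\cite{Gha16,EGM18}. Our vertices do not accumulate the deals. Instead, a vertex joins the cover with probability equal to its current offers divided by its weight. This is a parallel form of Pitt's rule~\cite{Pit85}; see also~\cite{Bar00}. The expected deals form a feasible dual solution, so the only loss comes from stopping early.

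\paragraph{The challenge.}
An edge that waits for many vertices at once is likely to be covered soon. The difficult edges wait for a few vertices at a time. We call the number of such waits the \emph{lag} of the edge, and every vertex gives priority to edges of larger lag. We then show that the total weight of the vertices that ever delay an edge of lag $j$ decays exponentially in $j$, at a rate independent of $f$. For large $j$ we can afford to take all these vertices.

\paragraph{Removing $\eps$.}
If the cover misses a noticeable part of an optimal cover, the analysis has slack that absorbs $\eps$. Otherwise, much of the cover is nearly redundant. Exchanges of single vertices then save a fraction $\Omega(1/\Delta)$ of its weight; exchanges serve a similar purpose in~\cite{ASW26}. A second run of our algorithm raises the saving to $\Omega(\Delta^{-O(1/f)})$, a quantity familiar from sequential randomized rounding~\cite{SS12}. The first run then only needs $\log(2/\eps)=O(1+\log\Delta/f)$. The factor $f$ in~\eqref{eq:beks} would cancel exactly this advantage.

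\paragraph{The lower bound.}
We use indistinguishability, as in~\cite{KMW16}. We build two hypergraphs with almost the same local views. One has a cover with slightly fewer than $n/f$ vertices, and every cover of the other has almost $n$ vertices. The degrees hide one more coordinate of a vertex's type for each round, an idea related to the degree padding of Kapralov et al.~\cite{KMNT20}. Edges inside a cluster play the role of the loops in~\cite{GHS17}, and, as in~\cite{KS25}, we exploit the small independent sets of random regular structures.

\section{Problem Formulation}
The input is a hypergraph $G=(V,E)$ with nonempty edges and positive weights $w(v)$. Edges have at most $f$ vertices and degrees are at most $\Delta$, where $f,\Delta\ge2$. Let $E(v)$ be the set of edges containing $v$, and let $w_{\min}(e)\triangleq\min_{v\in e}w(v)$. We fix a minimum weight cover $C^*$ and write $\opt\triangleq w(C^*)$. A \emph{$\rho$-approximation algorithm} always outputs a cover, and the expected weight of this cover is at most $\rho\cdot\opt$. The base of $\log$ is $2$.

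For $\delta:E\to\mathbb{R}_{\ge0}$, let $|\delta|\triangleq\sum_e\delta(e)$. Charging each edge to one of its vertices in $C^*$ gives
\begin{equation}\label{eq:dual}
|\delta|\le\sum_{v\in C^*}\sum_{e\in E(v)}\delta(e)
\qquad\text{and}\qquad
\sum_{e\in E}w_{\min}(e)\le\Delta\cdot\opt.
\end{equation}

\paragraph{Assumptions.}
Input weights are integers bounded by $n^{O(1)}$; this is used only to bound message lengths. All nodes know $\Delta$ and $\eps$. They need to know $f$ only from Section~\ref{sec:bit} on. Local computation is unrestricted, and a node may toss private coins of any bias.

\section{A Rank-Independent Algorithm for MWHVC}
\subsection{Input and Output}
Besides the weighted hypergraph, Algorithm \textsc{Lag}$(\alpha,\eps)$ receives a power of two $\alpha\ge2$ and a number $\eps\in(0,1]$. It outputs a main set $C$ and a repair set $F$ whose union is a cover. Each vertex learns its own membership in these sets.

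\subsection{Parameters and Variables}
We set
\[
k\triangleq2\alpha\log\alpha,\quad
A\triangleq4\alpha k,\quad
h\triangleq\Bigl\lceil\log_\alpha\frac{2\Delta}{\eps}\Bigr\rceil,\quad
m\triangleq A\Bigl\lceil\log\frac{2A}{\eps}\Bigr\rceil,\quad
T\triangleq3h+2m.
\]
An edge is \emph{active} while it is disjoint from $C$. Each edge holds two numbers, $\deal(e)$ and $\lag(e)$. The deal of an inactive edge is $0$. The \emph{load} of a vertex is $\load(v)\triangleq\sum_{e\in E(v)}\deal(e)$.

\subsection{Algorithm Lag}
\begin{enumerate}
\item Initialization. Let $C\gets\emptyset$. Every edge sets $\deal(e)\gets w_{\min}(e)/\Delta$ and $\lag(e)\gets0$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item A vertex $v$ is \emph{busy} if $\load(v)>w(v)/(2\alpha)$. An active edge is \emph{crowded} if it contains at least $k$ busy vertices, and \emph{sparse} otherwise.
\item A vertex $v$ \emph{vetoes} a sparse edge $e\in E(v)$ if
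\[
\sum_{\substack{e'\in E(v)\text{ sparse}\\ \lag(e')\ge\lag(e)}}\deal(e')>\frac{w(v)}{2\alpha}.
\]
\item Every vertex $v\notin C$ joins $C$ independently with probability $\load(v)/w(v)$.
\item Every edge that is still active does one of the following. If it is crowded, it halves its deal. If some vertex vetoed it, it halves its deal and increases its lag by $1$. Otherwise it \emph{raises}, that is, it multiplies its deal by $\alpha$.
\end{enumerate}
\item Repair. Let $F_1$ consist of the vertices that ever vetoed an edge whose lag was at least $m$ at the time. Every edge disjoint from $C\cup F_1$ puts a lightest vertex of its own into a set $F_2$. Let $F\gets F_1\cup F_2$.
\end{enumerate}

\paragraph{Execution in CONGEST.}
Each iteration takes a constant number of rounds. Appendix~\ref{app} lists the messages.

\section{Algorithm Analysis}
An index $t$ denotes the value of a variable at the start of iteration $t$, and the index $T+1$ denotes its final value. Let $\F_t$ be the history before iteration $t$. It determines the deals, lags, crowded edges and vetoes of iteration $t$. The analysis is valid for arbitrary positive real weights.

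\subsection{Feasibility and the Weight of the Main Set}
The repair step ensures that $C\cup F$ is a cover. We first check that the joining probabilities are at most $1$.

\begin{claim}\label{clm:load}
For every vertex $v$ and every $t\le T+1$, we have $\load_t(v)\le w(v)$.
\end{claim}
\begin{proof}
For $t=1$ this follows from $|E(v)|\le\Delta$. Assume it for $t$. If some edges of $E(v)$ raise in iteration $t$, let $e$ be one of them with the smallest lag. All these edges are sparse and have lag at least $\lag_t(e)$. Since $v$ did not veto $e$, their deals sum to at most $w(v)/(2\alpha)$. Every other deal at $v$ is halved or becomes $0$. Hence $\load_{t+1}(v)\le\alpha\cdot w(v)/(2\alpha)+w(v)/2=w(v)$.
\end{proof}

Define
\[
\delta(e)\triangleq\E\sum_{t=1}^T\deal_t(e)
\qquad\text{and}\qquad
S\triangleq\E\,w(C^*\setminus C).
\]

\begin{claim}\label{clm:pitt}
For every vertex $v$ and every $t\le T$,
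\begin{align}
\E\Bigl[\sum_{s=t}^T\load_s(v)\Bigm|\F_t\Bigr]&\le w(v),\label{eq:future}\\
\sum_{e\in E(v)}\delta(e)&=w(v)\Pr[v\in C].\label{eq:pay}
\end{align}
Moreover, $|\delta|\le\opt-S$ and $\E\,w(C)\le f\cdot(\opt-S)$.
\end{claim}
\begin{proof}
We have $\load_s(v)=w(v)\Pr[v\text{ joins in iteration }s\mid\F_s]$. This also holds after $v$ has joined, when both sides are $0$. A vertex joins at most once, so summing over $s$ gives~\eqref{eq:future} and~\eqref{eq:pay}. By~\eqref{eq:dual} and~\eqref{eq:pay}, $|\delta|\le\E\,w(C^*\cap C)=\opt-S$. Summing~\eqref{eq:pay} over all vertices gives $\E\,w(C)=\sum_e|e|\,\delta(e)\le f|\delta|$.
\end{proof}

\subsection{The Weight of the Repair Set}
\subsubsection{Vetoed and Crowded Iterations}
The following lemma is the reason that the rank disappears from the running time.

\begin{lemma}\label{lem:veto}
$\E\,w(F_1)\le\frac{\eps}{2}\cdot\opt$.
\end{lemma}
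\begin{proof}
Let $B_t$ be the set of vertices that veto some edge in iteration $t$. For $v\in B_t$, let $J_t(v)$ be the largest lag of an edge that $v$ vetoes in this iteration. Put $z\triangleq1+1/A$, and define the finite quantities
\[
\Psi\triangleq\E\sum_{t=1}^T\sum_{e\in E}z^{\lag_t(e)}\deal_t(e),
\qquad
Q\triangleq\E\sum_{t=1}^T\sum_{v\in B_t}z^{J_t(v)}w(v).
\]
We bound each in terms of the other.

Let $v\in B_t$. By the veto rule, the sparse edges at $v$ of lag at least $J_t(v)$ have total deal greater than $w(v)/(2\alpha)$. Thus $v$ is busy, and
\[
z^{J_t(v)}w(v)\le2\alpha\sum_{e\in E(v)\text{ sparse}}z^{\lag_t(e)}\deal_t(e).
\]
A sparse edge contains fewer than $k$ busy vertices. Summing over $v$ and $t$ therefore gives
\begin{equation}\label{eq:Q}
Q\le2\alpha k\,\Psi=\tfrac{A}{2}\,\Psi.
\end{equation}

For the other direction, a veto in iteration $t$ increases $z^{\lag(e)}$ by $z^{\lag_t(e)}/A$ if $e$ stays active. Hence, in every execution,
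\begin{align*}
\sum_{s=1}^T\sum_e\bigl(z^{\lag_s(e)}-1\bigr)\deal_s(e)
&=\frac1A\sum_{t=1}^T\ \sum_{e\text{ vetoed in }t}z^{\lag_t(e)}\sum_{s=t+1}^T\deal_s(e)\\
&\le\frac1A\sum_{t=1}^T\sum_{v\in B_t}z^{J_t(v)}\sum_{s=t+1}^T\load_s(v).
\end{align*}
The inequality assigns each vetoed edge to one vertex that vetoed it. Both $B_t$ and $J_t$ are determined by $\F_t$. Taking expectations and applying~\eqref{eq:future}, we get
\begin{equation}\label{eq:Psi}
\Psi\le|\delta|+Q/A.
\end{equation}

Together, \eqref{eq:Q} and~\eqref{eq:Psi} imply $Q\le A|\delta|\le A\cdot\opt$. Every vertex of $F_1$ contributes at least $z^mw(v)$ to the sum that defines $Q$. Since $z^A\ge2$, we have $z^m\ge2A/\eps$. Thus $\E\,w(F_1)\le z^{-m}Q\le\frac\eps2\cdot\opt$.
\end{proof}

\begin{lemma}\label{lem:crowd}
$\E\,w(F_2)\le\frac{\eps}{2}\cdot\opt$.
\end{lemma}
\begin{proof}
Suppose that an edge $e$ is disjoint from $C\cup F_1$ at the end. Let it be crowded in $c$ iterations and vetoed in $\ell$ iterations. Then $\ell\le m$, because veto number $m+1$ would put a vertex of $e$ into $F_1$. Applying Claim~\ref{clm:load} to a lightest vertex of $e$ gives
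\[
\alpha^{T-c-\ell}\,2^{-c-\ell}\cdot w_{\min}(e)/\Delta=\deal_{T+1}(e)\le w_{\min}(e).
\]
As $\alpha\ge2$, this implies $T-2(c+\ell)\le\log_\alpha\Delta\le h$. So $c+\ell\ge h+m$, and therefore $c\ge h$.

A crowded edge stays active with conditional probability at most $(1-\frac1{2\alpha})^k\le1/\alpha$. Let $c_t$ count the crowded iterations of $e$ before iteration $t$. Then $\alpha^{c_t}\cdot\mathbf{1}[e\text{ is active at the start of }t]$ is a supermartingale with initial value $1$. Hence $e$ is disjoint from $C\cup F_1$ with probability at most $\alpha^{-h}\le\eps/(2\Delta)$. In that event it adds weight at most $w_{\min}(e)$ to $F_2$, and~\eqref{eq:dual} completes the proof.
\end{proof}

\subsubsection{Putting it Together}
\begin{theorem}\label{thm:lag}
Let $\alpha\ge2$ be a power of two and let $\eps\in(0,1]$. Algorithm \textup{\textsc{Lag}}$(\alpha,\eps)$ uses private coins and takes $O(\log_\alpha\Delta+\alpha^3\log(2/\eps))$ rounds. The set $C\cup F$ is always a cover, $\E\,w(F)\le\eps\cdot\opt$, and
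\begin{equation}\label{eq:main}
\E\,w(C\cup F)\le f\cdot(\opt-S)+\eps\cdot\opt\le(f+\eps)\cdot\opt.
\end{equation}
\end{theorem}
\begin{proof}
The weight bounds follow from Claim~\ref{clm:pitt} and Lemmas~\ref{lem:veto} and~\ref{lem:crowd}. For the running time, $h\le\log_\alpha\Delta+\log(2/\eps)+1$, and $m=O(\alpha^2\log\alpha\cdot\log(\alpha/\eps))=O(\alpha^3\log(2/\eps))$.
\end{proof}

\section{Reaching the Ratio $f$}
In this section we use the term $-fS$ in~\eqref{eq:main} to eliminate $\eps$. Very large ranks are treated separately.

\subsection{Private Coins}\label{sec:exchange}
Run \textsc{Lag}$(2,\frac1{8\Delta})$ and let $X\triangleq C\cup F$. An edge $e$ is \emph{critical} for $v$ if $e\cap X=\{v\}$. The \emph{price} of $v\in X$ is
\[
\pi(v)\triangleq\sum_{e\text{ critical for }v}\ \min_{u\in e\setminus\{v\}}w(u),
\]
where an empty minimum is infinite. Every $v\in X$ with $\pi(v)<w(v)$ \emph{volunteers} independently with probability $1/(2\Delta)$. A volunteer leaves the cover if each of its non-critical edges contains a vertex of $X$ that did not volunteer. When $v$ leaves, each edge critical for $v$ adds a lightest one of its other vertices to the cover.

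\begin{theorem}\label{thm:exact}
For every $f\ge2$, this is an $(f-\frac1{8\Delta})$-approximation algorithm. It uses private coins and $O(\log\Delta)$ rounds.
\end{theorem}
\begin{proof}
A critical edge keeps its vertex or receives a new one. If any other edge loses a vertex, it contains a vertex of $X$ that stays. So the output is a cover.

Fix $X$. A non-critical edge at $v\in X$ contains another vertex of $X$, which volunteers with probability at most $1/(2\Delta)$. By a union bound, a volunteer leaves with probability at least $1/2$. The expected saving is therefore at least
\[
\frac1{4\Delta}\sum_{v\in X}\max\{0,w(v)-\pi(v)\}\ge\frac1{4\Delta}\sum_{v\in X\setminus C^*}\bigl(w(v)-\pi(v)\bigr).
\]
An edge that is critical for a vertex of $X\setminus C^*$ contains a vertex of $C^*\setminus X$. Hence $\sum_{v\in X\setminus C^*}\pi(v)\le\Delta\cdot w(C^*\setminus C)$. Also, $w(X\setminus C^*)\ge w(X)-\opt$. By~\eqref{eq:main}, the expected weight of the output is at most
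\[
\Bigl(1-\frac1{4\Delta}\Bigr)\Bigl(f(\opt-S)+\frac{\opt}{8\Delta}\Bigr)+\frac{\opt}{4\Delta}+\frac S4
\le\Bigl(f-\frac{f-1}{4\Delta}+\frac1{8\Delta}\Bigr)\opt.
\]
This gives the ratio, and Theorem~\ref{thm:lag} gives the running time.
\end{proof}

\begin{corollary}\label{cor:private}
For every $f\ge2$ and $\eps\in[0,1]$, there is an $(f+\eps)$-approximation algorithm that uses private coins and $O(\log\Delta/\log(2+\Lambda))$ rounds.
\end{corollary}
\begin{proof}
If $\Lambda\le2$, use Theorem~\ref{thm:exact}. Otherwise use Theorem~\ref{thm:lag} with the smallest power of two $\alpha\ge\Lambda^{1/4}$. Then $\alpha^3\log(2/\eps)=O(\log\Delta/\Lambda^{1/4})$, and both terms of the running time are $O(\log\Delta/\log\Lambda)$.
\end{proof}

\subsection{One Shared Bit}\label{sec:bit}
Assume $f\ge32$, and set
\[
\kappa\triangleq\lfloor f/8\rfloor-1\ge f/16,\qquad
\gamma\triangleq(2\Delta)^{-1/\kappa},\qquad
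\eta\triangleq\gamma/8.
\]
An edge with more than $\kappa$ cover vertices will almost surely stay covered if each of them is dropped with probability $\gamma$. We protect the remaining edges by a second cover.

\begin{enumerate}
\item Run \textsc{Lag}$(\alpha,\eta)$ and let $X\triangleq C\cup F$. If the shared fair bit is $0$, output $X$.
\item Otherwise, call an edge \emph{thin} if $|e\cap X|\le\kappa$, and \emph{thick} if not. Let $w'(v)\triangleq\eta\,w(v)$ for $v\in X$, and $w'(v)\triangleq w(v)$ for $v\notin X$. Run \textsc{Lag}$(\alpha,1)$ on the thin edges with weights $w'$, and let $Y$ be the resulting cover of these edges.
\item Every vertex of $X\setminus Y$ volunteers independently with probability $\gamma$. A volunteer leaves if each of its thick edges contains a vertex of $X$ that did not volunteer. Output $X\cup Y$ without the vertices that left.
\end{enumerate}

\begin{lemma}\label{lem:bit}
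For $f\ge32$ and every power of two $\alpha\ge2$, this is an $f(1-\eta)$-approximation algorithm. It takes $O(\log_\alpha\Delta+\alpha^3(1+\log\Delta/f))$ rounds.
\end{lemma}
\begin{proof}
The set $X$ is a cover. In Step~3, the thin edges remain covered by $Y$, and every thick edge keeps a vertex of $X$. The running time follows from Theorem~\ref{thm:lag}, since $\log(2/\eta)=O(1+\log\Delta/f)$.

Condition on the first run. The optimum of the instance in Step~2 is at most
\[
w'(C^*)\le u\triangleq\eta\cdot\opt+w(C^*\setminus C).
\]
So the expected deals $\delta'$ of the second run satisfy $|\delta'|\le u$, and its repair set has expected $w'$-weight at most $u$. A thin edge has at most $\kappa$ vertices in $X$. It has at most $f-1$ vertices outside $X$, because $X$ is a cover. We sum~\eqref{eq:pay} for the second run separately over $V\setminus X$ and over $X$, and add the repair set to each sum. This gives
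\[
\E\,w(Y\setminus X)\le fu
\qquad\text{and}\qquad
\eta\cdot\E\,w(Y\cap X)\le(\kappa+1)u\le fu/8.
\]

A thick edge at a volunteer contains at least $\kappa$ other vertices of $X$. They all volunteer with probability at most $\gamma^\kappa=1/(2\Delta)$. Thus, given $Y$, each vertex of $X\setminus Y$ leaves with probability at least $\gamma/2=4\eta$. The expected weight of the output of Step~3 is then at most
\[
w(X)+\E\,w(Y\setminus X)-4\eta\bigl(w(X)-\E\,w(Y\cap X)\bigr)\le(1-4\eta)\,w(X)+\tfrac32fu.
\]
Averaging over the shared bit gives $(1-2\eta)\,w(X)+\frac34fu$.

Now take the expectation over the first run. By~\eqref{eq:main}, the result is at most
\[
(1-2\eta)f\cdot(\opt-S)+\eta\cdot\opt+\tfrac34f\cdot(\eta\cdot\opt+S).
\]
The coefficient of $S$ is not positive, because $\eta\le1/8$. The coefficient of $\opt$ is $f-\frac54f\eta+\eta\le f(1-\eta)$.
\end{proof}

\subsection{Large Ranks}
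For very large $f$, the additive term $\alpha^3$ is too expensive. In this range it suffices to round a crude fractional cover at random, as in~\cite{KMW06}. We give a short version whose running time does not depend on the weights.

\begin{lemma}\label{lem:large}
If $f\ge\max\{2^{16},\ln^8\Delta\}$, there is an $f$-approximation algorithm that uses private coins and $O(1+\log\Delta/\log f)$ rounds.
\end{lemma}
\begin{proof}
Let $a\triangleq f^{1/8}$, and start with $y(e)\gets w_{\min}(e)/\Delta$ on every edge. Write $y[v]\triangleq\sum_{e\in E(v)}y(e)$, so that initially $y[v]\le w(v)$. Call $v$ \emph{loaded} if $y[v]\ge w(v)$, and \emph{full} if $y[v]\ge2a\,w(v)$. In each iteration, every edge with no full vertex and fewer than $\sqrt f$ loaded vertices multiplies $y(e)$ by $a$. An edge that stops never resumes. After $\lceil\log_a(2a\Delta)\rceil$ multiplications its lightest vertex would be full, so all edges stop within that many iterations.

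The sum $y[v]$ grows by a factor of at most $a$ per iteration, and only while $v$ is not full. Thus $y[v]\le2a^2w(v)$, and~\eqref{eq:dual} gives $|y|\le2a^2\opt$. The loaded vertices weigh at most $f|y|$. When $v$ is first loaded we have $y[v]\le a\,w(v)$, so a full vertex gains at least $a\,w(v)$ while already loaded. Each increase of $y(e)$ reaches fewer than $\sqrt f$ vertices that are already loaded. Hence the full vertices weigh at most $\sqrt f\,|y|/a$.

Take all full vertices, and take each loaded vertex independently with probability $\ln\Delta/\sqrt f\le1$. An edge remains uncovered with probability at most $1/\Delta$, in which case it adds a lightest vertex. By~\eqref{eq:dual}, the expected weight divided by $\opt$ is at most
\[
2a\sqrt f+2a^2\sqrt f\ln\Delta+1\le2f^{5/8}+2f^{7/8}+1\le f.\qedhere
\]
\end{proof}

\subsection{All Ranks}
\begin{theorem}\label{thm:upper}
For all $f,\Delta\ge2$ and $\eps\in[0,1]$, there is an $(f+\eps)$-approximation algorithm that uses private coins and one shared fair bit, and takes $O(1+\log\Delta/\log(f+\Lambda))$ rounds.
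\end{theorem}
\begin{proof}
If $f\le2+\Lambda$, use Corollary~\ref{cor:private}. Otherwise it suffices to attain the ratio $f$ in $O(1+\log\Delta/\log f)$ rounds. Theorem~\ref{thm:exact} does this for $f<2^{16}$, and Lemma~\ref{lem:large} does it for $f\ge\max\{2^{16},\ln^8\Delta\}$. For $2^{16}\le f<\ln^8\Delta$, use Lemma~\ref{lem:bit} with the smallest power of two $\alpha\ge f^{1/32}$. Then $\alpha^3=O(\log^{3/4}\Delta)$ and $\alpha^3/f=O(1/\log f)$. As $\log f=O(\log\log\Delta)$, every term of the running time is $O(\log\Delta/\log f)$.
\end{proof}

\section{A Matching Lower Bound}
In this section messages are unbounded, and the nodes have unlimited shared randomness and know $n$. The hard instances have unit weights.

\subsection{Two Hypergraphs}
Fix integers $r,K\ge2$ and $q\ge1$, and a number $\theta\in(0,1/8]$. Set
\[
d\triangleq\lceil8r(2/\theta)^r\rceil,\qquad
\Delta_0\triangleq dK^q,\qquad
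N\triangleq r\Delta_0^{5q},\qquad
\lambda\triangleq\frac{K-1}{K+r-1}.
\]
A \emph{type} is a vector $x\in\mathbb{Z}_r^q$. Let $\nu_i(x)$ be the number of zeros among $x_1,\dots,x_i$. The vertices of type $x$ form a \emph{cluster} $V_x$ of size $NK^{\nu_q(x)}$, so there are $n=N(K+r-1)^q$ vertices in all. Define
\[
b_i(x)\triangleq dK^{q-\nu_i(x)}\quad(1\le i\le q),\qquad
b_{q+1}(x)\triangleq0,\qquad
a_i(x)\triangleq b_i(x)-b_{i+1}(x)\ge0.
\]
Each vertex of type $x$ receives $a_i(x)$ \emph{stubs of direction $i$}, for $i=1,\dots,q$. It thus has $b_i(x)$ stubs of direction at least $i$, and $b_1(x)\le\Delta_0$ stubs altogether. The number of stubs of direction $i<q$ in $V_x$ is
\[
N\Delta_0\bigl(K^{\nu_q(x)-\nu_i(x)}-K^{\nu_q(x)-\nu_{i+1}(x)}\bigr),
\]
and for direction $q$ it is $N\Delta_0$. In both cases the number of stubs of direction $i$ does not depend on $x_i$.

A \emph{line} of direction $i$ consists of $r$ types that differ only in coordinate $i$. We group the stubs into \emph{blocks} of size $r$ in two ways.
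\begin{itemize}
\item In $H$, for every line of every direction $i$, the stubs of direction $i$ in its $r$ clusters are partitioned uniformly at random into blocks with one stub from each cluster.
\item In $H'$, the directions $i<q$ are treated in the same way. The stubs of direction $q$ are partitioned uniformly at random into blocks \emph{within each cluster}.
\end{itemize}
We discard every block that repeats a vertex or has the same vertex set as another block. The remaining blocks are the edges. So $H$ and $H'$ are $r$-uniform hypergraphs on the same vertex set, with degrees at most $\Delta_0$.

\begin{claim}\label{clm:small}
$H$ has a cover of size $(1-\lambda^q)\,n/r$.
\end{claim}
\begin{proof}
Take the vertices whose type has coordinate sum $1$ in $\mathbb{Z}_r$. Every line contains such a type, so they form a cover. The type of a uniformly random vertex has independent coordinates. Each can be generated by setting it to $0$ with probability $\lambda$, and otherwise drawing it uniformly from $\mathbb{Z}_r$. The sum is uniform if some coordinate is drawn uniformly, and it is $0$ otherwise.
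\end{proof}

\subsection{Local Views}
The \emph{view} of $v$ is the hypergraph, rooted at $v$, formed by the edges that contain a vertex at distance less than $q$ from $v$. Here two vertices of a common edge are at distance $1$.

For a type $x$ and $0\le j\le q$, we define a rooted hypertree $\T_t(x,j)$. The value $j$ is the direction through which the root was entered, with $j=0$ for none; for $j\ge1$ we require $a_j(x)\ge1$. For $t=0$ the tree is a single vertex. For $t\ge1$ the root lies in $a_i(x)-\mathbf1[i=j]$ edges of each direction $i$. The other vertices of such an edge are the roots of disjoint copies of $\T_{t-1}(y,i)$, where $y$ ranges over the other types on the line of direction $i$ through $x$. The tree $\T'_t(x,j)$ is defined by the same recursion, except that in direction $q$ all $r-1$ children have type $x$.

\begin{lemma}\label{lem:tree}
Let $0\le t\le q$. If $x$ and $x'$ agree in their first $t$ coordinates and $\min\{j,t\}=\min\{j',t\}$, then $\T_t(x,j)$ and $\T'_t(x',j')$ are isomorphic as unlabeled rooted hypertrees.
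\end{lemma}
\begin{proof}
We use induction on $t$; the case $t=0$ is trivial. For $t\ge1$ we pair up the edges at the two roots.

Consider a direction $i<t$. The number $a_i$ depends only on the first $i+1\le t$ coordinates, and $i=j$ holds exactly when $i=j'$. So the roots have equally many edges of direction $i$. As $i<q$, the two recursions agree in this direction. In a pair of such edges we match the children with equal $i$-th coordinates, and the induction hypothesis applies.

Now consider all directions $i\ge t$ together. The roots have $b_t(x)-\mathbf1[j\ge t]$ and $b_t(x')-\mathbf1[j'\ge t]$ such edges, and these numbers are equal. In both trees, every child in such an edge agrees with $x$ in the first $t-1$ coordinates and is entered through a direction greater than $t-1$. By induction, any pairing of these edges and of their children extends to an isomorphism.
\end{proof}

\begin{lemma}\label{lem:pair}
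For some outcome of the random partitions, there is a set $U$ of vertices with the following properties. Every $v\in U$ has isomorphic views in $H$ and $H'$, and every cover of $H'$ contains at least $(1-2\theta)n$ vertices of $U$.
\end{lemma}
\begin{proof}
In either construction, explore the blocks from a vertex $v$ in breadth-first order to depth $q$, revealing the partners of each stub one at a time. Call $v$ \emph{bad} if some newly revealed partner belongs to a vertex seen before. Until this happens, at most $(r\Delta_0)^q\le\Delta_0^{2q}$ vertices are seen. Each partner is uniform among the unused stubs of one direction in one cluster. The cluster has at least $N$ vertices with equally many such stubs, and the stubs of unseen vertices are all unused. So each draw hits a seen vertex with probability at most $\Delta_0^{2q}/N$, and $v$ is bad with probability at most $\Delta_0^{4q}/N\le1/\Delta_0\le\theta/8$.

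Let $U$ consist of the vertices that are bad in neither construction. By Markov's inequality, $|U|\ge(1-\theta)n$ with probability at least $3/4$. An exploration that meets a discarded block makes its starting vertex bad. Thus no discarded block contains a vertex of $U$, and the views of $v\in U\cap V_x$ are $\T_q(x,0)$ and $\T'_q(x,0)$. These are isomorphic by Lemma~\ref{lem:tree}.

Next, fix a cluster of size $M$ and a subset $I$ of it with $|I|\ge\theta M$. The cluster has $P\ge dM$ stubs of direction $q$, and at least $\theta P$ of them belong to $I$. In $H'$, reveal $\lfloor\theta P/(2r)\rfloor\ge\theta dM/(4r)$ blocks of direction $q$, starting each from an unused stub of $I$. At least $\theta P/2$ stubs of $I$ stay unused throughout. So each block lies inside $I$ with conditional probability at least $(\theta/2)^{r-1}$. The probability that none does is at most
\[
\exp\bigl(-(\theta/2)^r\,dM/(2r)\bigr)\le\exp(-4M).
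\]
A cluster of size $M\ge N$ has $2^M$ subsets, and there are $r^q\le N$ clusters. Hence, except with probability $N\exp(-3N)<1/4$, every such $I$ contains a block. In that case every set of more than $\theta n$ vertices contains a block of $H'$.

Fix an outcome in which both events occur, and let $Z$ be a cover of $H'$. The set $U\setminus Z$ contains neither an edge nor a discarded block of $H'$. So $|U\setminus Z|\le\theta n$, and $|U\cap Z|\ge(1-2\theta)n$.
\end{proof}

\begin{lemma}\label{lem:ratio}
If a $\rho$-approximation algorithm for unweighted $r$-uniform hypergraphs of degree at most $\Delta_0$ uses fewer than $q$ rounds, then $\rho\ge r(1-2\theta)/(1-\lambda^q)$.
\end{lemma}
\begin{proof}
Take $H$, $H'$ and $U$ from Lemma~\ref{lem:pair}. In both networks, assign uniformly random distinct identifiers from a common range, and uniformly random port numbers. Everything that $v$ learns in fewer than $q$ rounds is determined by its view, the identifiers, ports and private coins in that view, the shared randomness and the global parameters. Therefore each $v\in U$ is selected with the same probability in $H$ and in $H'$. In $H'$, at least $(1-2\theta)n$ vertices of $U$ are always selected. So, for some assignment of identifiers and ports, the expected size of the output on $H$ is at least $(1-2\theta)n$. The lemma follows from Claim~\ref{clm:small}.
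\end{proof}

\subsection{Choice of Parameters}
\begin{theorem}\label{thm:lower}
Let $f,\Delta\ge2$ and $\eps\in[0,1]$. Every $(f+\eps)$-approximation algorithm for hypergraphs of rank at most $f$ and degree at most $\Delta$ needs at least
\[
\Bigl\lfloor\frac{\log\Delta}{24\log(f+\Lambda)}\Bigr\rfloor
\]
rounds on some unweighted instance. This holds with unbounded messages and unlimited shared randomness.
\end{theorem}
\begin{proof}
We may assume that the displayed bound is positive, so $\Delta\ge2^{24}$. In each of two cases we choose $r\le f$, $K\le(f+\Lambda)^8$ and $\theta$, and we set $q\triangleq\lfloor\log\Delta/(2\log K)\rfloor$. Then $q$ is at least the displayed bound, and $K^q\le\sqrt\Delta$. It remains to check that $d\le\sqrt\Delta$, so that $\Delta_0\le\Delta$, and that the ratio in Lemma~\ref{lem:ratio} exceeds $f+\eps$.

First, suppose that $f\le\frac1{32}\log\Delta$. Take $r=f$ and $K=\lceil4f(f+\Lambda)\rceil$. Let $\mu\triangleq\lambda^q$ and $\theta=\mu/8$. We have $\log(1/\lambda)=\log(1+\frac f{K-1})\le2f/K$ and $q\le\frac12\log\Delta$, so
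\begin{equation}\label{eq:mu}
\log\frac1\mu\le\frac{\log\Delta}{4(f+\Lambda)}.
\end{equation}
Since $d=\lceil8f(16/\mu)^f\rceil\le(128/\mu)^f$, we get $\log d\le7f+\frac14\log\Delta\le\frac12\log\Delta$. For $\eps>0$, inequality~\eqref{eq:mu} also gives $\mu\ge(\eps/2)^{1/4}\ge\frac23\eps$, and $\mu\ge\frac23\eps$ is trivial for $\eps=0$. The ratio is
\[
f\cdot\frac{1-\mu/4}{1-\mu}>f+\tfrac34f\mu\ge f+\eps.
\]

Second, suppose that $f>\frac1{32}\log\Delta$. In this range graphs suffice, as in~\cite{KMW16}. Take $r=2$, $K=64f^2$ and $\theta=1/8$. Then $d=2^{12}\le\sqrt\Delta$ and $q\le\frac1{16}\log\Delta<2f$. Since $1-\lambda^q\le2q/(K+1)$, the ratio is at least $\frac34(K+1)/q>24f>f+\eps$.
\end{proof}

With weights, at least one round is always needed. Indeed, consider a vertex of weight $4f$ in an isolated edge of size two. Without communication, it cannot tell whether the other vertex weighs $4f$ or $1$. Under random identifiers, the first case forces it to join with probability at least $1/2$. The ratio in the second case is then at least $2f>f+1$.

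\begin{corollary}\label{cor:tight}
Let $f,\Delta\ge2$ and $\eps\in[0,1]$. With private coins and one shared bit, the round complexity of $(f+\eps)$-approximating \textup{\textsc{mwhvc}} in expectation is $\Theta(1+\log\Delta/\log(f+\Lambda))$. If $\eps\ge2^{-(\log\Delta)^{0.99}}$, then the complexity with private coins alone is $\Theta(1+\log\Delta/\log(f\log\Delta))$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower} with the preceding remark. In the second, $\frac12(\log\Delta)^{0.01}\le\Lambda\le\log\Delta$, so $\log(f+\Lambda)=\Theta(\log(f\log\Delta))$, and the lower bound carries over. If $f\ge\max\{2^{16},\ln^8\Delta\}$, the upper bound is Lemma~\ref{lem:large}. Otherwise $\log(f\log\Delta)=O(\log(2+\Lambda))$, and Corollary~\ref{cor:private} applies.
\end{proof}

\appendix
\section{Execution in the CONGEST Model}\label{app}
We check that every message has $O(\log n)$ bits.
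\begin{enumerate}
\item At the start of Algorithm \textsc{Lag}, each vertex sends its weight to its edges, and each edge replies with $w_{\min}(e)$. A weight $w'(v)$ from Section~\ref{sec:bit} is encoded by $w(v)$ and one bit that indicates whether $v\in X$.
\item Each vertex keeps its own copy of the deal and lag of every incident edge. An iteration then needs four rounds of constant-size messages. Vertices report whether they are busy, and edges report whether they are crowded. Vertices then send their vetoes and report whether they joined $C$, and edges report whether they are still active and which update they made.
\item In the repair step, vertices announce membership in $F_1$, and each uncovered edge notifies a lightest vertex.
\item In Section~\ref{sec:exchange}, each critical edge sends one weight to its vertex in $X$. All other messages about critical edges, thin edges, volunteers and departures have constant size.
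\item In Lemma~\ref{lem:large}, the initial exchange is as in item~1. In each iteration, vertices report whether they are loaded or full, and edges report whether they multiplied their value. The final sampling and repair use constant-size messages.
\end{enumerate}
\end{document}
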